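\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\wB}{\mathbf w}
\newcommand{\vB}{\mathbf v}
\newcommand{\uB}{\mathbf u}
\newcommand{\xB}{\mathbf x}
\newcommand{\zB}{\mathbf z}
\newcommand{\dB}{\mathbf d}
\newcommand{\bB}{\mathbf b}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\asinh}{asinh}

\title{Large Stepsize Gradient Descent for Two-Layer Networks\\ without Near-Homogeneity:\\ Margin Improvement and a Sharp Condition for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
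\maketitle

\begin{abstract}
Existing guarantees for training two-layer networks of any width by large stepsize gradient descent (GD) under the logistic loss require a nearly homogeneous activation whose derivative is bounded away from zero. We remove both requirements and identify the condition that replaces them. Let the activation be non-constant, Lipschitz, continuously differentiable, and definable in an o-minimal structure. We prove that GD minimizes the empirical risk for all linearly separable datasets, widths, output signs, initializations, and stepsizes if and only if the activation is a diffeomorphism of the real line. In that case the risk oscillates for only finitely many steps. Thus logarithmic growth of the activation is enough, whereas softplus, GELU, SiLU, and ELU can fail from zero initialization at every width and stepsize. If the derivative decays like $|u|^{-p}$ with $0\le p<1$, a large stepsize attains risk $O(T^{-(2-p)/(1+p)})$ in $T$ steps. This beats $1/T$ for $p<1/2$, and we show that the threshold $1/2$ is sharp. Finally, on arbitrary data, we prove margin improvement below an explicit risk threshold for every Lipschitz, smooth, and definable predictor, with no homogeneity assumption.
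\end{abstract}

\section{Introduction}

When a network is trained by \emph{gradient descent} (GD) with a large stepsize, the empirical risk does not decrease at every step \citep{cohen2021}. Under the logistic loss, one typically sees an oscillatory \emph{edge of stability} (EoS) phase followed by a \emph{stable} phase of monotone decrease. For linear predictors on separable data, this transition occurs at every stepsize, and it can be exploited to accelerate optimization \citep{wu2023,wu2024}.

\citet{cai2024} carried this theory over to non-linear predictors. They proved that the normalized margin improves in the stable phase if the predictor is \emph{nearly homogeneous}, meaning that it satisfies Euler's identity up to a bounded error. For two-layer networks on linearly separable data, they also proved that the stable phase is reached and that a large stepsize gives an $O(1/T^2)$ risk. Here the activation must be nearly homogeneous and smooth, and its derivative must be bounded away from zero. They conjectured that the technical assumptions of their EoS analysis can be relaxed. Recent extensions to stochastic gradients still impose these conditions on the activation \citep{emmanouilidis2026a,emmanouilidis2026b}.

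This paper determines how far the conditions on the activation can be relaxed.

\paragraph{Setup.}
The data are $(\xB_i,y_i)_{i=1}^n$ with $\xB_i\in\R^d$, $\|\xB_i\|\le1$, and $y_i\in\{\pm1\}$. Given a predictor $f(\wB;\xB)$ that is continuously differentiable in $\wB$, write
\[
q_i(\wB):=y_if(\wB;\xB_i),\qquad q_{\min}(\wB):=\min_i q_i(\wB),\qquad
L(\wB):=\frac1n\sum_{i=1}^n\ell(q_i(\wB)),
\]
where $\ell(q):=\log(1+e^{-q})$. We study the iteration
\begin{equation}\label{eq:GD}
\wB_{t+1}:=\wB_t-\tilde\eta\nabla L(\wB_t). \tag{GD}
\end{equation}
Our main example is the two-layer network of \citet{cai2024},
\begin{equation}\label{eq:net}
f(\wB;\xB):=\frac1m\sum_{j=1}^m a_j\phi(\xB^\top\wB^{(j)}),
\end{equation}
with fixed output signs $a_j\in\{\pm1\}$. For this network we write $\tilde\eta=m\eta$ and $|\wB|:=\|\wB\|/\sqrt m$.

Some statements concern functions that are \emph{definable} in an o-minimal structure on the real field \citep{dries1998}. This regularity condition is standard in implicit bias theory \citep{ji2020,cai2025} and excludes infinite oscillation. It holds for every function built from arithmetic operations, $\exp$, $\log$, and finitely many case distinctions \citep{wilkie1996}.

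\paragraph{Observation.}
A large step can move a sample far into a region where $\phi'$ is small. If the activation saturates there, the sample may never be fitted. If the activation is unbounded, however slowly it grows, then moving for a long distance while that sample is unfitted uses up an unbounded amount of risk. The difficulty is that further large steps can put risk back. We show that they cannot do so indefinitely.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We extend the margin improvement theorem of \citet{cai2024} from bounded to integrable homogeneous errors (Theorem~\ref{thm:stable}). The weaker condition holds automatically for every Lipschitz definable predictor (Proposition~\ref{prop:auto}).

\item Our main result is that, on linearly separable data, the EoS phase ends and the risk tends to zero for every increasing, non-saturating, Lipschitz activation with regular tails (Theorem~\ref{thm:main}). We need no near-homogeneity, no Lipschitz derivative, and no uniform lower bound on the derivative. Among definable activations the condition is also necessary (Theorem~\ref{thm:iff}).

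\item For derivatives that decay like $|u|^{-p}$, we bound the phase transition time by $O(\eta^{1+p})$ and obtain the rate $O(T^{-(2-p)/(1+p)})$ (Theorem~\ref{thm:time} and Corollary~\ref{cor:fast}). The case $p=0$ already contains all activations in the acceleration result of \citet{cai2024}. For $p\ge1/2$, we give an instance on which no stepsize beats $1/T$ by more than a polylogarithmic factor (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Stable Phase and Margin Improvement}\label{sec:stable}

In this section the predictor and the dataset are general. Define the \emph{homogeneous error} at radius $r$ by
\[
\kappa(r):=\max_{i}\max_{\|\wB\|\le r}\big|f(\wB;\xB_i)-\la\nabla f(\wB;\xB_i),\wB\ra\big|.
\]

\begin{assumption}[Model conditions]\label{as:model}
\leavevmode
\begin{enumerate}[label=\Alph*.,leftmargin=*]
\item \textbf{Lipschitzness.} $\|\nabla f(\wB;\xB_i)\|\le\rho$ for all $\wB$ and $i$.
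\item \textbf{Smoothness.} Each map $\wB\mapsto\nabla f(\wB;\xB_i)$ is $\beta$-Lipschitz.
\item \textbf{Integrable homogeneous error.} $\int_1^\infty\kappa(r)r^{-2}\,dr<\infty$.
\end{enumerate}
\end{assumption}

\citet{cai2024} assume A, B, and $\sup_r\kappa(r)<\infty$. Boundedness is a real restriction: it fails for the network \eqref{eq:net} with $\phi(u)=(u+\asinh u)/2$, although $1/2\le\phi'\le1$. Condition C, in contrast, places no restriction on definable predictors.

\begin{proposition}[Condition C is automatic]\label{prop:auto}
If the functions $\wB\mapsto f(\wB;\xB_i)$ are definable, then Assumption~\ref{as:model}A implies Assumption~\ref{as:model}C.
\end{proposition}

\paragraph{Margin functions.}
The normalized margin is $\bar\gamma(\wB):=q_{\min}(\wB)/\|\wB\|$. Set
\[
K(r):=r\int_r^\infty\frac{\kappa(u)}{u^2}\,du\quad(r>0),\qquad K(0):=\kappa(0),\qquad B:=n+\tilde\eta(\rho^2+\beta).
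\]
Since $\kappa$ is non-decreasing, $\kappa(r)\le K(r)\le\sup\kappa$. Assumption~\ref{as:model}C gives $K(r)=o(r)$. Our modified margin is
\[
\gamma^c(\wB):=\frac{Q(\wB)-K(\|\wB\|)}{\|\wB\|},\qquad Q(\wB):=-\log(nL(\wB))-3BL(\wB).
\]
The next theorem and Proposition~\ref{prop:auto} are proved in Appendix~\ref{app:stable}.

\begin{theorem}[Stable phase and margin improvement]\label{thm:stable}
Run \eqref{eq:GD} with any stepsize $\tilde\eta>0$ under Assumption~\ref{as:model}. Suppose that at some step $s$,
\begin{equation}\label{eq:entry}
L(\wB_s)\le\frac{2}{3B}\qquad\text{and}\qquad L(\wB_s)<\frac1n e^{-2-K(\|\wB_s\|)}.
\end{equation}
Then the following hold for $t\ge s$.
\begin{itemize}[leftmargin=*]
\item \textbf{Risk convergence.} $L(\wB_t)$ decreases, and $L(\wB_t)=\Theta(1/t)$ as $t\to\infty$.
\item \textbf{Parameter increase.} $\|\wB_t\|$ increases, and $\|\wB_t\|=\Theta(\log t)$ as $t\to\infty$.
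\item \textbf{Margin improvement.} $\gamma^c(\wB_t)$ is non-decreasing, lies in $(0,\rho]$, and satisfies
\[
0\le\bar\gamma(\wB_t)-\gamma^c(\wB_t)\le\frac{K(\|\wB_t\|)+2+\log n}{\|\wB_t\|}\longrightarrow0.
\]
In particular, $\bar\gamma(\wB_t)$ converges to a positive limit.
\end{itemize}
\end{theorem}

\paragraph{Limitations.}
Condition C cannot be weakened to $\kappa(r)=o(r)$. Take one sample with label $1$ and the scalar predictor $f(w)=w(2+\sin\log\log w)$ for $w\ge e^e$, continued to the left by its tangent line. It is Lipschitz and smooth, with $f'\ge1/2$ and $\kappa(r)=O(r/\log r)$. GD tends to infinity with bounded steps, so its normalized margin $2+\sin\log\log w_t$ has no limit.

Also, \eqref{eq:entry} cannot hold for a predictor of sublinear growth, whose normalized margin vanishes at infinity. Theorem~\ref{thm:main} gives a margin guarantee on a different scale for two-layer networks of this kind.

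\paragraph{Comparisons to existing works.}
If $\kappa(r)\le\kappa_0$ for all $r$, then \eqref{eq:entry} follows from the condition
\[
L(\wB_s)\le\min\Big\{\frac1{2ne^{\kappa_0+2}},\ \frac1{\tilde\eta(4\rho^2+2\beta)}\Big\}
\]
of \citet{cai2024}, so Theorem~\ref{thm:stable} contains their margin theorem. The use of a modified margin goes back to \citet{lyu2020}. The offset $K$ is modeled on the polynomial offset of \citet{cai2025}, whose condition for homogeneity order one again requires a bounded error.

\section{Edge of Stability Phase}\label{sec:eos}

We now ask when GD on the network \eqref{eq:net} reaches a stable phase from an arbitrary initialization. For an increasing activation, define
\[
\alpha(r):=\min_{|u|\le r}\phi'(u),\qquad A(r):=\int_0^r\alpha(u)\,du.
\]
Decreasing activations are covered by replacing $(\phi,a_j)$ with $(-\phi,-a_j)$.

\begin{assumption}[Activation function conditions]\label{as:act}
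The activation is continuously differentiable, $0<\phi'\le1$, and the following hold.
\begin{enumerate}[label=\Alph*.,leftmargin=*]
\item \textbf{Non-saturation.} $A(r)\to\infty$ as $r\to\infty$.
\item \textbf{Regular tails.} $\sup_{|h|\le1}|\phi'(u+h)/\phi'(u)-1|\to0$ as $|u|\to\infty$.
\end{enumerate}
\end{assumption}

Condition A is the integral condition in the global inversion theorem of \citet{hadamard1906}.

\begin{example}[Non-saturating activations]\label{eg:act}
Assumption~\ref{as:act} holds in the following cases.
\begin{itemize}[leftmargin=*]
\item \textbf{Nearly homogeneous leaky activations.} \citet{cai2024} require, up to sign, $0<\inf\phi'$, $\phi'\le1$, and $\sup_u|\phi(u)-u\phi'(u)|<\infty$. Then $(\phi(u)/u)'=O(u^{-2})$, so $\phi(u)/u$ converges at $\pm\infty$. Hence $\phi'$ has positive limits at $\pm\infty$.
\item \textbf{Definable diffeomorphisms.} Every definable $C^1$ map $\phi$ from $\R$ onto $\R$ with $0<\phi'\le1$ qualifies (Lemma~\ref{lem:tame}). Examples are $\asinh u$, $\operatorname{sign}(u)\log(1+|u|)$, and $(\log(1+e^u)+\asinh u)/2$. Another is the variant of ELU that equals $u$ for $u\ge0$ and $-\log(1-u)$ for $u<0$. None of these four is nearly homogeneous, and each has $\inf\phi'=0$.
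\end{itemize}
\end{example}

\begin{assumption}[Linear separability]\label{as:sep}
Some unit vector $\wB_*$ satisfies $y_i\xB_i^\top\wB_*\ge\gamma>0$ for all $i$.
\end{assumption}

This assumption is unavoidable for a theorem that covers every width. For $m=1$ and increasing $\phi$, the risk can approach zero only on linearly separable data. Our main theorem is proved in Appendix~\ref{app:eos}.

\begin{theorem}[The EoS phase ends]\label{thm:main}
Under Assumptions~\ref{as:act} and~\ref{as:sep}, there is $\delta\in(0,1/2]$, depending only on $\phi$ and $\gamma$, with the following property. Run \eqref{eq:GD} on \eqref{eq:net} with any width, output signs, initialization, and stepsize $\tilde\eta=m\eta>0$.
\begin{itemize}[leftmargin=*]
\item \textbf{Phase transition.} The time $\tau:=\inf\{t:L(\wB_t)\le\delta/(\eta+n)\}$ is finite.
\item \textbf{Risk convergence.} For $t\ge\tau$, the risk decreases monotonically to zero, and
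\begin{equation}\label{eq:recursion}
\frac1{L(\wB_{t+1})}-\frac1{L(\wB_t)}\ge\frac{\eta\gamma^2}{8}\,\alpha(2|\wB_t|)^2.
\end{equation}
\item \textbf{Margin improvement.} For $t\ge\tau$, the quantity $-\log L(\wB_t)-\frac\gamma8A(2|\wB_t|)$ is non-decreasing. Consequently,
\[
\liminf_{t\to\infty}\frac{q_{\min}(\wB_t)}{A(2|\wB_t|)}\ge\frac\gamma8.
\]
\end{itemize}
\end{theorem}

The EoS analyses of \citet{wu2024} and \citet{cai2024} track the distance to a comparator. This needs an approximate Euler identity, which can fail when the two tails of $\phi$ grow at different rates. We instead recenter the risk at iterates that tend to infinity and pass to a limit. The limit is an objective of the same kind with fewer non-linear components. By induction on their number, each late large step is followed by a net decrease of the risk within a bounded time. Non-saturation then rules out a positive lower bound on the risk.

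For leaky activations, Theorems~\ref{thm:stable} and~\ref{thm:main} together give margin convergence from every initialization.

\begin{corollary}[Global margin convergence]\label{cor:margin}
Let $\phi$ be definable, with a Lipschitz derivative satisfying $0<\alpha_0\le\phi'\le1$. Under Assumption~\ref{as:sep}, every run of \eqref{eq:GD} on \eqref{eq:net} eventually satisfies \eqref{eq:entry}, and $\lim_t\bar\gamma(\wB_t)\ge\alpha_0\gamma/(4\sqrt m)$.
\end{corollary}

\paragraph{Sharpness.}
Among definable activations, Theorem~\ref{thm:main} covers every case in which convergence can be guaranteed. The criterion below is convergence to $\inf L$, so the failures are not caused by a lack of expressive power. The next two results are proved in Appendix~\ref{app:sharp}.

\begin{theorem}[A necessary and sufficient condition]\label{thm:iff}
Let $\phi$ be non-constant, definable, and continuously differentiable, with $|\phi'|\le1$. The following are equivalent.
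\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\phi$ is a diffeomorphism of $\R$, that is, $\phi'$ has no zero and $\phi(\R)=\R$.
\item For all linearly separable datasets, widths, output signs, initializations, and stepsizes, \eqref{eq:GD} on \eqref{eq:net} satisfies $L(\wB_t)\to\inf L$.
\end{enumerate}
If (i) fails, then for each width there are a linearly separable dataset, output signs, and an initialization such that $\inf_tL(\wB_t)>\inf L$ for every stepsize.
\end{theorem}

For common activations, failure requires neither a special initialization nor special output signs.

\begin{proposition}[Failure from zero initialization]\label{prop:fail}
Let $\phi$ be softplus, GELU, SiLU, or ELU. There is a linearly separable dataset of $49$ samples in $\R^2$ with the following property. For every width, all output signs with some $a_j=1$, and every stepsize, we have $\inf L=0$, but \eqref{eq:GD} from $\wB_0=0$ satisfies $L(\wB_t)\ge\ell(1)/49$ for all $t$.
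\end{proposition}

\section{Phase Transition and Fast Optimization}\label{sec:transition}

The proof of Theorem~\ref{thm:main} uses compactness and gives no explicit bound on $\tau$. We obtain such a bound when the two tails follow the same power law.

\begin{assumption}[Power tails]\label{as:power}
The activation is continuously differentiable and $0<\phi'\le1$. For some $p\in[0,1)$, the function $|u|^p\phi'(u)$ has finite positive limits as $u\to\infty$ and as $u\to-\infty$. We write $\nu:=1-p$.
\end{assumption}

The two limits may differ. Assumption~\ref{as:power} implies Assumption~\ref{as:act}. The results of this section are proved in Appendix~\ref{app:transition}.

\begin{theorem}[Phase transition time]\label{thm:time}
Under Assumptions~\ref{as:sep} and~\ref{as:power}, let $\tau$ be as in Theorem~\ref{thm:main}, and set $\Lambda:=\eta+|\wB_0|+(1+\log n)^{1/\nu}$. There is $C$, depending only on $\phi$ and $\gamma$, such that for every $\eta>0$,
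\[
\tau\le C\Big(1+\frac n\eta\Big)\Lambda^{1+p},\qquad
L(\wB_t)\le\frac{C\big(\Lambda+(\log t)^{1/\nu}\big)^{2p}}{\eta(t-\tau)}\quad\text{for } t>\tau.
\]
\end{theorem}

\paragraph{Fast optimization.}
As in \citet{wu2024} and \citet{cai2024}, we allow the EoS phase to use half of the budget.

\begin{corollary}[Acceleration]\label{cor:fast}
Under Assumptions~\ref{as:sep} and~\ref{as:power}, there are $c,C>0$, depending only on $\phi$ and $\gamma$, such that the following holds. If $\eta:=cT^{1/(1+p)}\ge n+|\wB_0|$, then $\tau\le T/2$ and
\[
L(\wB_T)\le C\,T^{-(2-p)/(1+p)}.
\]
\end{corollary}

For $p=0$ we recover the $O(\eta)$ transition time and the $O(1/T^2)$ risk of \citet{cai2024}, now without near-homogeneity or smoothness. For $0<p<1/2$, the derivative vanishes at infinity and GD still beats $1/T$ by a power of $T$. This range of $p$ cannot be enlarged.

\begin{theorem}[Lower bound for $p\ge1/2$]\label{thm:lower}
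Let $1/2\le p<1$, and let $\phi$ be the odd function with $\phi'(u)=(1+|u|)^{-p}$. There are a network of width two, two linearly separable samples, an initialization, and $c>0$ such that
\[
L(\wB_T)\ge\frac{c}{T(\log T)^{1/\nu}}\qquad\text{for all $\eta>0$ and $T\ge2$}.
\]
Moreover, $\tau\ge c\eta$ for all sufficiently large $\eta$.
\end{theorem}

\section{Related Works}

\paragraph{Implicit bias.}
Margin maximization by GD was established for linear predictors by \citet{soudry2018}, and studied for homogeneous networks by \citet{lyu2020} and \citet{ji2020}. \citet{cai2025} prove margin improvement, directional convergence, and a KKT characterization for nearly homogeneous networks of any integer order. Theorem~\ref{thm:stable} concerns only order one and does not characterize the limiting direction, but it allows unbounded homogeneous errors at that order.

\paragraph{Large stepsizes for linear predictors.}
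The $O(\eta)$ transition time of \citet{wu2024} has been improved substantially. For large $\eta$, it is bounded independently of $\eta$ in dimension two \citep{crawshaw2026} and for each fixed dataset \citep{musat2026}. In the worst case it is polylogarithmic in $\eta$ \citep{gong2026,wen2026}. For the identity activation and zero initialization, these bounds are stronger than Theorem~\ref{thm:time}. Theorem~\ref{thm:lower} shows that such bounds on $\tau$ do not extend to all the activations treated here.

\paragraph{Networks on separable data.}
\citet{brutzkus2018} use a perceptron argument for leaky ReLU networks of any width. They and \citet{laurent2018} show that ReLU networks have bad local minima caused by inactive neurons. Our negative results rest on the related effect of saturation, which also occurs when $\phi'$ never vanishes. \citet{nguyen2026} analyze large stepsizes for a two-neuron ReLU model on a specific non-separable dataset.

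\paragraph{Origins of the techniques.}
The proof of Theorem~\ref{thm:time} adapts the shifted comparator of \citet{wu2024} and \citet{cai2024}, together with the perceptron argument of \citet{novikoff1962}. It bounds a cross term by Jensen's inequality, as \citet{musat2026} also do. The induction behind Theorem~\ref{thm:main} is in the spirit of inductive proofs of the perceptron cycling theorem \citep{block1970}. Proposition~\ref{prop:auto} uses differentiation along a definable curve, a standard device in o-minimal analysis \citep{kurdyka1998,dacunto2000}.

\section{Conclusion}

For two-layer networks with a Lipschitz, definable, $C^1$ activation, GD converges on all linearly separable problems exactly when the activation is a diffeomorphism, apart from the trivial constant case. The same condition governs small and arbitrarily large stepsizes. Acceleration requires more: for power tails, the threshold is a derivative of order $|u|^{-1/2}$. We have not obtained an explicit transition time under Assumption~\ref{as:act} alone, and we do not claim that the exponent in Corollary~\ref{cor:fast} is optimal for $p<1/2$.

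\appendix

\section{Stable Phase Analysis}\label{app:stable}

\paragraph{Notation.}
Throughout the appendices, let
\[
g(q):=-\ell'(q)=\frac1{1+e^q}=1-e^{-\ell(q)},\qquad G:=\frac1n\sum_{i}g(q_i).
\]
A subscript $t$ on $L$, $G$, or $Q$ denotes its value at step $t$. We have $0<\ell''\le g\le\ell$, so $\log\ell$ and $\log g$ are $1$-Lipschitz. We also use
\begin{equation}\label{eq:elementary}
(1-nL/2)L\le G\le L,\qquad -\log(nL)-nL\le q_{\min}\le-\log L.
\end{equation}
The first pair follows from $x-x^2/2\le1-e^{-x}\le x$ and $\ell(q_i)\le nL$. The second follows from $L\le e^{-q_{\min}}\le e^{nL}-1\le nLe^{nL}$.

\subsection{Proof of Theorem~\ref{thm:stable}}

\textbf{Step 1. Decrease of the risk.}
Suppose $BL_t\le2/3$. The length of the step is $\Delta_t:=\tilde\eta\|\nabla L_t\|\le\tilde\eta\rho L_t$. On the segment from $\wB_t$ to $\wB_{t+1}$, each $q_i$ changes by at most $\tilde\eta\rho^2L_t<\log2$. Thus each $\ell(q_i)$ changes by a factor of at most two. Since $|g'|\le\ell$ and $g\le\ell$, every $\wB$ on this segment satisfies
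\[
\|\nabla L(\wB)-\nabla L_t\|\le(2\rho^2+\beta)L_t\|\wB-\wB_t\|.
\]
Integrating along the segment gives
\begin{equation}\label{eq:descent}
\big(1-\tilde\eta(\rho^2+\beta)L_t\big)\Delta_t\|\nabla L_t\|\le L_t-L_{t+1}\le2\Delta_t\|\nabla L_t\|.
\end{equation}
By induction, $L_t$ is non-increasing and $BL_t\le2/3$ for all $t\ge s$.

\medskip\noindent
\textbf{Step 2. Increase of the norm and the modified margin.}
By \eqref{eq:elementary} and \eqref{eq:entry}, $q_{\min}(\wB_s)\ge Q_s>K(\|\wB_s\|)$. Since $q_{\min}(0)\le\kappa(0)$, we have $\wB_s\ne0$ and $\Gamma:=\gamma^c(\wB_s)>0$.

Suppose $\gamma^c(\wB_t)>0$, and write $r=\|\wB_t\|$ and $r'=\|\wB_{t+1}\|$. Then $q_{\min}(\wB_t)\ge Q_t>\kappa(r)$, so
\begin{equation}\label{eq:radial}
r\|\nabla L_t\|\ge\la-\nabla L_t,\wB_t\ra\ge G_t\big(q_{\min}(\wB_t)-\kappa(r)\big)\ge(1-nL_t)L_t\big(Q_t-\kappa(r)\big)>0.
\end{equation}
Hence $0<r'-r\le\Delta_t$. The function $x\mapsto-\log(nx)-3Bx$ is convex. Together with \eqref{eq:descent} and \eqref{eq:radial}, this gives
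\begin{align*}
Q_{t+1}-Q_t&\ge(1+3BL_t)\frac{L_t-L_{t+1}}{L_t}
\ge(1+3BL_t)(1-BL_t)\,\Delta_t\,\frac{Q_t-\kappa(r)}r\\
&\ge(r'-r)\frac{Q_t-\kappa(r)}r,
\end{align*}
because $(1+3x)(1-x)\ge1$ on $[0,2/3]$. Rearranging and using the monotonicity of $\kappa$,
\[
\frac{Q_{t+1}}{r'}\ge\frac{Q_t}r-\kappa(r)\Big(\frac1r-\frac1{r'}\Big)\ge\frac{Q_t}r-\int_r^{r'}\frac{\kappa(u)}{u^2}\,du.
\]
This is the inequality $\gamma^c(\wB_{t+1})\ge\gamma^c(\wB_t)$. By induction it holds for all $t\ge s$.

\medskip\noindent
\textbf{Step 3. Rates.}
By \eqref{eq:radial}, $\Gamma L_t/3\le\|\nabla L_t\|\le\rho L_t$. Using \eqref{eq:descent} and $L_t/2\le L_{t+1}\le L_t$, we get
\[
\frac{\tilde\eta\Gamma^2}{27}\le\frac1{L_{t+1}}-\frac1{L_t}\le4\tilde\eta\rho^2.
\]
So $L_t=\Theta(1/t)$ and $Q_t=\log t+O(1)$. The chain
\[
\Gamma\|\wB_t\|\le Q_t\le q_{\min}(\wB_t)\le\kappa(0)+\rho\|\wB_t\|
\]
gives $\|\wB_t\|=\Theta(\log t)$. It also gives $\gamma^c(\wB_t)\le\rho$, since $K\ge\kappa(0)$. Finally, $0\le q_{\min}(\wB_t)-Q_t\le2+\log n$ by \eqref{eq:elementary}, which is the claimed comparison of the margins. \qed

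\subsection{Proof of Proposition~\ref{prop:auto}}

We use three facts about definable functions \citep[Chapters 3, 6, and 7]{dries1998}. They are closed under composition, differentiation, and maximization over definable compact sets. A definable family of non-empty sets has a definable selection. A definable function on a half-line $(a,\infty)$ is eventually $C^1$ and monotone.

Fix $i$, and write $f=f(\cdot\,;\xB_i)$ and $E(\wB)=\la\nabla f(\wB),\wB\ra-f(\wB)$. Let $\kappa_i(r):=\max_{\|\wB\|=r}|E(\wB)|$. Select a definable curve $\omega(r)$ of unit vectors with $|E(r\omega(r))|=\kappa_i(r)$, and put $h(r):=f(r\omega(r))/r$. On some half-line $[r_0,\infty)$, the function $h$ and all coordinates of $\omega$ are bounded, monotone, and $C^1$. Their derivatives are therefore absolutely integrable there. The chain rule gives
\[
h'(r)=\frac{E(r\omega(r))}{r^2}+\la\nabla f(r\omega(r)),\omega'(r)\ra.
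\]
Thus $\kappa_i(r)/r^2\le|h'(r)|+\rho\|\omega'(r)\|$ is integrable on $[r_0,\infty)$. Each $\kappa_i$ is locally bounded and eventually monotone, so $\kappa(r)\le C+\sum_i\kappa_i(r)$ for some constant $C$. \qed

\section{EoS Phase Analysis}\label{app:eos}

In this appendix, Assumptions~\ref{as:act} and~\ref{as:sep} are in force, and $m$ and $\eta$ are fixed. Set $\zB_i:=y_i\xB_i$ and $\vB^{(j)}:=a_j\wB^{(j)}$. Equip $(\R^d)^m$ with the inner product
\[
\la\vB,\uB\ra_m:=\frac1m\sum_j\la\vB^{(j)},\uB^{(j)}\ra,
\]
whose norm is $|\cdot|$. Then $|\vB|=|\wB|$, and $\vB_*:=(\wB_*,\dots,\wB_*)$ is a unit vector. In these coordinates and with this inner product, \eqref{eq:GD} is gradient descent with stepsize $\eta$.

\subsection{Reduced Objectives}

We embed $L$ in a class of objectives that is closed under recentering and limits. A \emph{reduced objective} is a function
\[
F(\vB)=\frac1n\sum_{i\in I}\ell_i(q_i(\vB)),\qquad q_i(\vB)=q_i^0+\frac1m\sum_{j=1}^m\psi_{ij}(\zB_i^\top\vB^{(j)}),
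\]
where $I\subseteq\{1,\dots,n\}$, $q_i^0\in\R$, and the following hold.
\begin{itemize}[leftmargin=*]
\item Each loss $\ell_i$ is either \emph{logistic}, $\ell_i=\ell$, or \emph{linear}, $\ell_i(q)=-q$.
\item Each unit $\psi_{ij}$ is designated as either \emph{curved} or \emph{flat}. A curved unit is $\psi_{ij}(u)=\sigma_{ij}\phi(\sigma_{ij}u+\xi_{ij})$ with $\sigma_{ij}\in\{\pm1\}$ and $\xi_{ij}\in\R$. A flat unit is $\psi_{ij}(u)=c_{ij}u$ with $c_{ij}\in[0,1]$.
\item Each $i\in I$ has a curved unit or a flat unit of positive slope.
\end{itemize}
The \emph{complexity} $\chi(F)$ is the number of curved units plus the number of logistic losses. The risk $L$ is a reduced objective in which all losses are logistic and all units are curved, with $\sigma_{ij}=y_ia_j$ and $q_i^0=\xi_{ij}=0$.

Let $\dB(\vB)$ be the negative gradient of $F$ with respect to $\la\cdot,\cdot\ra_m$. Write $g_i:=-\ell_i'(q_i(\vB))\in(0,1]$, and abbreviate $\psi_{ij}'(\zB_i^\top\vB^{(j)})$ to $\psi_{ij}'$. Then
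\[
\dB^{(j)}=\frac1n\sum_{i\in I}g_i\psi'_{ij}\zB_i.
\]
Put $H_j:=\frac1n\sum_{i\in I}g_i\psi'_{ij}$ and $H:=\frac1m\sum_jH_j$. Separability gives
\begin{equation}\label{eq:cone}
\gamma H_j\le\la\dB^{(j)},\wB_*\ra\le\|\dB^{(j)}\|\le H_j\le1.
\end{equation}
Averaging over $j$, we obtain
\begin{equation}\label{eq:cone2}
|\dB|\ge\la\dB,\vB_*\ra_m\ge\gamma H\ge\frac{\gamma}{\sqrt m}|\dB|,\qquad |\dB|^2\le H\le1.
\end{equation}

The first lemma fixes the constant $\delta$ of Theorem~\ref{thm:main}.

\begin{lemma}[Short steps decrease the objective]\label{lem:short}
There is $\delta\in(0,1/2]$, depending only on $\phi$ and $\gamma$, such that every reduced objective satisfies
\[
\eta\max_j\|\dB^{(j)}(\vB)\|\le\delta\quad\Longrightarrow\quad F(\vB+\eta\dB(\vB))\le F(\vB)-\frac\eta2|\dB(\vB)|^2.
\]
\end{lemma}
\begin{proof}
Consider a displacement $\uB$ with $\max_j\|\uB^{(j)}\|\le\delta$. It changes every $\zB_i^\top\vB^{(j)}$ and every $q_i$ by at most $\delta$. The function $\log g$ is $1$-Lipschitz, and $\log\phi'$ is uniformly continuous by continuity and Assumption~\ref{as:act}B. So we can choose $\delta$ such that each product $g_i\psi'_{ij}$ changes by at most $\gamma/2$ times its value. By \eqref{eq:cone},
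\[
\|\dB^{(j)}(\vB+\uB)-\dB^{(j)}(\vB)\|\le\frac\gamma2H_j(\vB)\le\frac12\|\dB^{(j)}(\vB)\|.
\]
Hence $\la\dB(\vB+\uB),\dB(\vB)\ra_m\ge|\dB(\vB)|^2/2$. Integrate this inequality along the step.
\end{proof}

Next we isolate the directions in which $F$ is linear. Consider the linear functionals
\begin{equation}\label{eq:functionals}
\uB\mapsto\zB_i^\top\uB^{(j)}\quad(\psi_{ij}\text{ curved}),\qquad
\uB\mapsto\sum_{j:\,\psi_{ij}\text{ flat}}c_{ij}\zB_i^\top\uB^{(j)}\quad(\ell_i\text{ logistic}).
\end{equation}
Let $\mathcal N$ be their common kernel, and let $P$ be the orthogonal projection onto $\mathcal N^\perp$. A translation by an element of $\mathcal N$ changes no curved unit and no logistic term. It therefore changes $F$ by a linear function of the translation, independent of the base point. So there is $\bB\in\mathcal N$ with
\begin{equation}\label{eq:split}
F(\vB)=F(P\vB)-\la\bB,\vB\ra_m,\qquad \dB(\vB)-P\dB(\vB)=\bB\qquad\text{for all }\vB.
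\end{equation}

\begin{lemma}[Limits have smaller complexity]\label{lem:limit}
Let $F$ be a reduced objective, and let $(\vB_k)$ be any sequence with $|P\vB_k|\to\infty$. There are a subsequence and a reduced objective $F_\infty$ with $\chi(F_\infty)<\chi(F)$ such that
\[
F(\vB_k+\uB)-F(\vB_k)\longrightarrow F_\infty(\uB)-F_\infty(0).
\]
Both the functions and their gradients converge locally uniformly in $\uB$.
\end{lemma}
\begin{proof}
For each curved unit put $\xi^k_{ij}:=\sigma_{ij}\zB_i^\top\vB_k^{(j)}+\xi_{ij}$. Pass to a subsequence along which all $\xi_{ij}^k$ and $q_i(\vB_k)$ converge in $[-\infty,\infty]$ and all $\phi'(\xi^k_{ij})$ converge in $[0,1]$.

The slope of a recentered curved unit is $u\mapsto\phi'(\sigma_{ij}u+\xi^k_{ij})$. If $\xi^k_{ij}$ has a finite limit, this converges locally uniformly to the slope of a curved unit. Otherwise, repeated use of Assumption~\ref{as:act}B shows that it converges locally uniformly to the constant $\lim_k\phi'(\xi^k_{ij})$, and we designate the limiting unit as flat. Flat units keep their slopes. By integration, $q_i(\vB_k+\uB)-q_i(\vB_k)$ converges locally uniformly, together with its gradient.

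For a logistic loss, the function $h\mapsto g(q_i(\vB_k)+h)$ converges locally uniformly. If $q_i(\vB_k)$ has a finite limit, the limiting function is a translate of $g$, and the loss stays logistic. If $q_i(\vB_k)\to-\infty$, it is $1$, and the loss becomes linear. If $q_i(\vB_k)\to\infty$, it is $0$, and we delete $i$ from $I$. Linear losses stay linear. We also delete every $i$ whose limiting slopes all vanish, since its contribution is constant. Absorbing constants into the $q_i^0$, we obtain a reduced objective $F_\infty$ with the stated convergence.

No flat unit becomes curved, and no linear loss becomes logistic. So the complexity drops strictly unless all $\xi_{ij}^k$ are bounded and $q_i(\vB_k)$ is bounded for all logistic $i$. In that case all the functionals \eqref{eq:functionals} are bounded along the subsequence. They are jointly injective on $\mathcal N^\perp$, so $P\vB_k$ is bounded. This contradicts the hypothesis.
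\end{proof}

\subsection{Induction on the Complexity}

\begin{proposition}[GD minimizes every reduced objective]\label{prop:induction}
Let $F$ be a reduced objective with $I\ne\emptyset$. Put $F_*:=0$ if all its losses are logistic, and $F_*:=-\infty$ otherwise. Then every trajectory $\vB_{t+1}=\vB_t+\eta\dB(\vB_t)$ satisfies $\inf_tF(\vB_t)=F_*$. In particular, $F(\vB_t)<F(\vB_0)$ for some $t$.
\end{proposition}
\begin{proof}
The last claim follows from the first, since $F(\vB_0)>F_*$. We use strong induction on $\chi(F)$. Suppose for contradiction that
\begin{equation}\label{eq:contra}
\inf_tF(\vB_t)>F_*.
\end{equation}
Let $S_t:=\sum_{k<t}|\vB_{k+1}-\vB_k|$ be the path length.

\medskip\noindent
\textbf{Step 1. The path has infinite length.}
There is $\epsilon>0$ such that, at every step, $g_i\ge\epsilon$ for some $i\in I$. Indeed, a linear loss has $g_i=1$. If all losses are logistic, the claim follows from \eqref{eq:contra} and $g=1-e^{-\ell}$.

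This sample has either a flat unit with a fixed positive slope, or a curved unit with slope at least $\alpha(|\xi_{ij}|+\sqrt m|\vB_t|)$. Since $\alpha\le1$ and $|\vB_t|\le|\vB_0|+S_t$, inequality \eqref{eq:cone2} gives constants $c\in(0,1]$ and $C>0$, independent of $t$, such that
\begin{equation}\label{eq:mu}
|\dB(\vB_t)|\ge\mu(S_t),\qquad\mu(S):=c\,\alpha(C+\sqrt m\,S).
\end{equation}
The function $\mu$ is positive, non-increasing, and at most $1$. It is not integrable at infinity, by Assumption~\ref{as:act}A. If $S_t$ were bounded, \eqref{eq:mu} would bound its increments away from zero. Hence $S_t\to\infty$.

\medskip\noindent
\textbf{Step 2. The non-linear coordinates escape.}
We show that $|P\vB_t|\to\infty$. If $\bB=0$, then \eqref{eq:split} and \eqref{eq:cone2} give
\[
|P(\vB_t-\vB_0)|=|\vB_t-\vB_0|\ge\la\vB_t-\vB_0,\vB_*\ra_m\ge\gamma S_t/\sqrt m\longrightarrow\infty.
\]
If $\bB\ne0$, then \eqref{eq:split} and \eqref{eq:contra} give
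\[
F(P\vB_t)=F(\vB_t)+\la\bB,\vB_0\ra_m+\eta t|\bB|^2\longrightarrow\infty,
\]
and the claim follows from the continuity of $F$. When $\chi(F)=0$ we have $P=0$, so this is already a contradiction. This settles the base case.

\medskip\noindent
\textbf{Step 3. A late long step is followed by a net decrease.}
Call $t$ \emph{long} if $\eta\max_j\|\dB^{(j)}(\vB_t)\|>\delta$, and \emph{short} otherwise. We claim that there is an integer $M\ge1$ such that every long $t\ge M$ admits $t'$ with
\begin{equation}\label{eq:recover}
t<t'\le t+M,\qquad F(\vB_{t'})\le F(\vB_t)-1/M.
\end{equation}
If not, then for each $k\ge1$ there is a long $t_k\ge k$ such that
\begin{equation}\label{eq:norecover}
F(\vB_{t_k+l})>F(\vB_{t_k})-1/k\qquad\text{for }1\le l\le k.
\end{equation}
By Step 2, we may apply Lemma~\ref{lem:limit} to $(\vB_{t_k})$ and pass to its subsequence. The steps $t_k$ are long, so the gradient of $F_\infty$ at $0$ is non-zero. In particular, the index set of $F_\infty$ is non-empty.

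Let $(\uB_l)$ be the trajectory of $F_\infty$ from $\uB_0=0$ with stepsize $\eta$. The gradients converge locally uniformly, so induction on $l$ gives $\vB_{t_k+l}-\vB_{t_k}\to\uB_l$ for each fixed $l$. Taking limits in \eqref{eq:norecover} yields $F_\infty(\uB_l)\ge F_\infty(\uB_0)$ for all $l$. Since $\chi(F_\infty)<\chi(F)$, this contradicts the induction hypothesis.

\medskip\noindent
\textbf{Step 4. The total decrease is infinite.}
For $t\ge M$, let $t':=t+1$ if $t$ is short, and let $t'$ be as in \eqref{eq:recover} if $t$ is long. In the short case, Lemma~\ref{lem:short} and \eqref{eq:mu} give
\[
F(\vB_t)-F(\vB_{t'})\ge\tfrac12\mu(S_t)(S_{t'}-S_t).
\]
In the long case, $S_{t'}-S_t\le\eta M$ by \eqref{eq:cone2}, so
\[
F(\vB_t)-F(\vB_{t'})\ge\frac1M\ge\frac1{\eta M^2}\mu(S_t)(S_{t'}-S_t).
\]
In both cases the decrease is at least $c'\int_{S_t}^{S_{t'}}\mu(S)\,dS$, where $c':=\min\{1/2,1/(\eta M^2)\}$. Now iterate the map $t\mapsto t'$ starting from $M$. Since $S_t\to\infty$ and $\int_{S_M}^\infty\mu=\infty$, the objective tends to $-\infty$ along the resulting times. This contradicts \eqref{eq:contra}.
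\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:margin}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:induction} applied to $L$ gives $\inf_tL_t=0$, so $\tau<\infty$. Whenever $L_t\le\delta/(\eta+n)$, we have $\eta\|\dB^{(j)}\|\le\eta G_t\le\delta$ for all $j$. By Lemma~\ref{lem:short} and induction,
\[
L_t-L_{t+1}\ge\frac\eta2|\dB(\vB_t)|^2\qquad\text{for all }t\ge\tau.
\]
The risk is positive at every step and has infimum zero, so it decreases to zero.

Fix $t\ge\tau$. Since $nL_t\le1/2$, \eqref{eq:elementary} gives $G_t\ge3L_t/4$. By Markov's inequality, at least $3m/4$ neurons satisfy $\|\wB_t^{(j)}\|\le2|\wB_t|$. Therefore
\[
|\dB(\vB_t)|\ge\gamma H(\vB_t)\ge\frac{3\gamma}4G_t\,\alpha(2|\wB_t|)\ge\frac\gamma2L_t\,\alpha(2|\wB_t|).
\]
Together with $1/L_{t+1}-1/L_t\ge(L_t-L_{t+1})/L_t^2$, this proves \eqref{eq:recursion}. Since $A$ is concave with derivative $\alpha$, it also gives
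\[
\log\frac{L_t}{L_{t+1}}\ge\frac{L_t-L_{t+1}}{L_t}\ge\frac\gamma4\alpha(2|\wB_t|)\,|\wB_{t+1}-\wB_t|\ge\frac\gamma8\big(A(2|\wB_{t+1}|)-A(2|\wB_t|)\big).
\]
This is the claimed monotonicity. Finally, $L_t\to0$ forces $|\wB_t|\to\infty$ and hence $A(2|\wB_t|)\to\infty$. The bound on the lower limit follows from $q_{\min}(\wB_t)\ge-\log L_t-\log n-1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
The network is Lipschitz, smooth, and definable, so Assumption~\ref{as:model} holds by Proposition~\ref{prop:auto}. Assumption~\ref{as:act} holds by Lemma~\ref{lem:tame}, and $A(r)\ge\alpha_0r$. Theorem~\ref{thm:main} gives $\|\wB_t\|\to\infty$ and
\[
-\log L_t\ge\frac{\alpha_0\gamma}{4\sqrt m}\|\wB_t\|-O(1).
\]
Since $K(r)=o(r)$, condition \eqref{eq:entry} eventually holds. The limit of $\bar\gamma(\wB_t)$ exists by Theorem~\ref{thm:stable}, and its lower bound comes from Theorem~\ref{thm:main}.
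\end{proof}

\section{Phase Transition Analysis}\label{app:transition}

We use the notation of Appendix~\ref{app:eos} with $F=L$. Under Assumption~\ref{as:power}, there is $\alpha_0>0$ such that
\begin{equation}\label{eq:tail1}
\phi'(u)\ge\alpha_0(1+|u|)^{-p}\qquad\text{for all }u.
\end{equation}
Integrating the asymptotics of $\phi'$ shows that $u\phi'(u)-\nu\phi(u)=o(|u|^\nu)$ as $|u|\to\infty$. So for $\epsilon:=\alpha_0\gamma/12$ there is $\kappa_\epsilon\ge0$ with
\begin{equation}\label{eq:tail2}
|u\phi'(u)-\nu\phi(u)|\le\epsilon|u|^\nu+\kappa_\epsilon\qquad\text{for all }u.
\end{equation}
Below, $c$ and $C$ denote positive constants that depend only on $\phi$ and $\gamma$ and may change from line to line.

\begin{lemma}[Norm and gradient potential]\label{lem:norm}
Let $\theta\in(0,1]$ and $\Lambda_\theta:=\eta+|\wB_0|+(1+\log(1/\theta))^{1/\nu}$. If $G_k\ge\theta$ for all $k<t$, then
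\[
\max_{k\le t}|\wB_k|\le C\Lambda_\theta,\qquad\eta\theta t\le C\Lambda_\theta^{1+p}.
\]
\end{lemma}
\begin{proof}
Choose $C_0\ge1$ with $\epsilon C_0^\nu\ge1+\kappa_\epsilon$, and put
\[
\lambda:=C_0\Lambda_\theta,\qquad R:=6\lambda/\gamma,\qquad\uB:=(2\lambda/\gamma)\vB_*.
\]
Then $\log(1/\theta)+\kappa_\epsilon\le\epsilon R^\nu$. We show by induction that $|\vB_k-\uB|\le3\lambda/\gamma$ for $k\le t$. This holds for $k=0$ because $\gamma\le1$.

Suppose it holds for some $k<t$. Then $1+|\vB_k|\le R$. Evaluate $\dB$, $H$, $G$, $g_i$, and $q_i$ at $\vB_k$. For each $i$, the average of $|\zB_i^\top\vB_k^{(j)}|$ over $j$ is at most $|\vB_k|$. So \eqref{eq:tail1} and Jensen's inequality give
\[
H\ge\alpha_0R^{-p}G,\qquad\text{that is,}\qquad\lambda H\ge2\epsilon R^\nu G.
\]
Next, $q_i\le\log(1/g_i)$ and $x\mapsto x\log(1/x)$ is concave. Hence $\frac1n\sum_ig_iq_i\le G\log(1/G)\le G\log(1/\theta)$. By \eqref{eq:tail2} and the concavity of $x\mapsto x^\nu$,
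\[
\la\dB,\vB_k\ra_m\le\frac1n\sum_ig_i\big(\nu q_i+\epsilon R^\nu+\kappa_\epsilon\big)\le2\epsilon R^\nu G\le\lambda H.
\]
By \eqref{eq:cone2}, $\la\dB,\uB\ra_m\ge2\lambda H$ and $\eta|\dB|^2\le\lambda H$. Therefore
\[
|\vB_{k+1}-\uB|^2=|\vB_k-\uB|^2+2\eta\la\dB,\vB_k-\uB\ra_m+\eta^2|\dB|^2\le|\vB_k-\uB|^2-\eta\lambda H.
\]
This completes the induction and proves the norm bound. Summing over $k<t$ gives $\eta\lambda\alpha_0R^{-p}\theta t\le9\lambda^2/\gamma^2$, which is the second bound.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:time} and Corollary~\ref{cor:fast}}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\theta:=\delta/(2(\eta+n))$. If $G\le\theta$, then each $g_i\le1/2$. In that case $\ell(q_i)=-\log(1-g_i)\le2g_i$, and so $L\le\delta/(\eta+n)$. Hence $G_k>\theta$ for all $k<\tau$. Moreover,
\[
\log(1/\theta)\le\log(2/\delta)+\log n+\log(1+\eta)\le C\Lambda^\nu,
\]
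so $\Lambda_\theta\le C\Lambda$. Lemma~\ref{lem:norm} with $t=\tau$ gives the bound on $\tau$.

Now let $t>\tau$. If $L_t\le1/(\eta t)$, the risk bound holds because $\Lambda\ge1$. Otherwise, $G_k\ge L_k/2\ge L_t/2\ge\theta/t$ for $\tau\le k<t$. Lemma~\ref{lem:norm} then applies with $\theta/t$ in place of $\theta$, and gives
\[
|\wB_k|\le C\big(\Lambda+(\log t)^{1/\nu}\big)\qquad\text{for }k\le t.
\]
Sum \eqref{eq:recursion} from $\tau$ to $t-1$ and use \eqref{eq:tail1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
For $\eta\ge n+|\wB_0|$ we have $\Lambda\le C\eta$, and hence $\tau\le C\eta^{1+p}$. This is at most $T/2$ once $c$ is small enough. With this $c$ fixed, $(\log T)^{1/\nu}\le C\eta$. Theorem~\ref{thm:time} gives $L_T\le C\eta^{2p-1}/T\le CT^{-(2-p)/(1+p)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that step $t$ changes every $q_i$ by at most $DG_t$. Since $\log\ell$ is $1$-Lipschitz and $G_t\le L_t$,
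\begin{equation}\label{eq:slow}
\frac1{L_{t+1}}\le\frac{e^{DG_t}}{L_t}\le\frac1{L_t}+De^{DG_t}.
\end{equation}
The choice $D=\eta$ is always valid. This proves the risk bound for $\eta\le\eta_0$, where $\eta_0$ is any constant. From now on, $\eta$ is larger than a constant depending on $p$.

\medskip\noindent
\textbf{Step 1. The instance.}
Let $a_1=a_2=y_1=y_2=1$ and $\hat g:=g(\phi(1)/2)\in(1/3,1/2)$. Choose $\xB_1,\xB_2\in\R^2$ with
\[
\|\xB_1\|^2=1,\qquad\xB_1^\top\xB_2=-\frac16,\qquad\|\xB_2\|^2=\frac{\hat g(1+2^{-p})}6\in\Big(\frac1{12},\frac16\Big).
\]
This Gram matrix is positive definite. So such vectors exist and are linearly independent, and the data are separable. Set $\wB_0^{(1)}=0$, and define $\wB_0^{(2)}$ by $\xB_1^\top\wB_0^{(2)}=1$ and $\xB_2^\top\wB_0^{(2)}=0$.

The first step adds $\frac\eta2\big(\hat g\,\phi'(\xB_1^\top\wB_0^{(j)})\xB_1+\frac12\xB_2\big)$ to neuron $j$. Thus
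\[
\xB_1^\top\wB_1^{(j)}\ge\frac\eta{24}\quad(j=1,2),\qquad
\xB_2^\top\wB_1^{(2)}=-\xB_2^\top\wB_1^{(1)}=\frac{\hat g(1-2^{-p})}{24}\eta=:2c_0\eta.
\]
Since $\phi$ is odd, $q_2(\wB_1)=0$.

Let $\mathcal B$ be the convex set on which $\max_j\|\wB^{(j)}-\wB_1^{(j)}\|\le c_0\eta$. On $\mathcal B$, all four pre-activations have absolute value in $[c_0\eta,C\eta]$, and those of the first sample are positive. So all four slopes lie in $[c\eta^{-p},C\eta^{-p}]$, and $q_1\ge c_1\eta^\nu$ for a constant $c_1>0$.

\medskip\noindent
\textbf{Step 2. Slow progress for a long time.}
Let $T_0:=\lfloor\exp(c_2\eta^\nu)\rfloor$, where $c_2\in(0,c_1/2)$ is a small constant. We show by induction that, for $1\le t\le T_0$,
\begin{equation}\label{eq:trap}
\max_j\|\wB_t^{(j)}-\wB_1^{(j)}\|\le c_0\eta/2,\qquad 1/L_t\le Ct.
\end{equation}
This holds at $t=1$, since $L_1\ge(\log2)/2$. Suppose it holds up to some $t<T_0$.

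Step $t$ moves each neuron by at most $C\eta^{1-p}G_t\le c_0\eta/2$, so $\wB_{t+1}\in\mathcal B$. It therefore changes each $q_i$ by at most $C\eta^{1-2p}G_t\le CG_t$, where we use $p\ge1/2$. By \eqref{eq:slow}, $1/L$ increases by at most a fixed constant. This gives the second part of \eqref{eq:trap} at $t+1$.

It follows that $q_{\min}(\wB_{t+1})\le\log(CT_0)\le2c_2\eta^\nu$. Since $2c_2<c_1$, this minimum is attained by $q_2$. On the other hand, by the mean value theorem, each step $1\le k\le t$ increases $q_2$ by at least
\[
c\eta^{1-2p}g(q_2(\wB_k))-\eta\,g(q_1(\wB_k)).
\]
The subtracted terms sum to at most $\eta T_0e^{-c_1\eta^\nu}\le1$. Hence $\Sigma:=\sum_{k=1}^tg(q_2(\wB_k))$ satisfies $c\eta^{1-2p}\Sigma\le2c_2\eta^\nu+1$. The displacement of each neuron between times $1$ and $t+1$ is therefore at most
\[
C\eta^{1-p}\Sigma+1\le C(c_2\eta+\eta^p)+1,
\]
where $C$ does not depend on $c_2$. This is at most $c_0\eta/2$ for small $c_2$ and large $\eta$, which completes the induction.

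\medskip\noindent
\textbf{Step 3. All horizons.}
By \eqref{eq:trap}, $L_T\ge c/T$ for $1\le T\le T_0$. For large $\eta$, Theorem~\ref{thm:time} gives $1\le\tau\le C\eta^{1+p}\le T_0$. Thus $c/\tau\le L_\tau\le\delta/\eta$, which proves $\tau\ge c\eta$.

For $t\ge T_0\ge\tau$ we have $\eta G_t\le1$. So \eqref{eq:slow} with $D=\eta$ yields $1/L_T\le C\eta T$ for $T>T_0$. For these $T$ we also have $\eta\le(c_2^{-1}\log T)^{1/\nu}$, and the risk bound follows. \qed

\section{Sharpness of the Activation Condition}\label{app:sharp}

\begin{lemma}[Definable diffeomorphisms]\label{lem:tame}
If $\phi$ is definable and $C^1$, with $0<\phi'\le1$ and $\phi(\R)=\R$, then Assumption~\ref{as:act} holds.
\end{lemma}
\begin{proof}
The functions $\mu_\pm(r):=\phi'(\pm r)$ are positive, bounded, and not integrable at infinity. By definability they are eventually $C^1$, and $\mu_\pm'/\mu_\pm$ has a limit in $[-\infty,\infty]$. A positive limit contradicts boundedness, and a negative limit contradicts non-integrability. So $(\log\mu_\pm)'\to0$, which gives condition B.

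Again by definability, $\mu:=\min\{\mu_+,\mu_-\}$ eventually coincides with one of $\mu_\pm$ and is eventually monotone. If its limit is positive, then $\alpha$ is bounded away from zero. Otherwise $\alpha(r)=\mu(r)$ for all large $r$. Condition A holds in both cases.
\end{proof}

Two of our counterexamples use the signed samples
\[
\zB:=(1/4,\,0),\qquad\zB':=(-1/2,\,1/2).
\]
Both have a positive inner product with $\wB_*:=(1,2)/\sqrt5$. For $R\ge0$, define the non-empty wedge
\[
W_R:=\{\uB\in\R^2:\ \zB^\top\uB\ge R,\ (\zB+\zB')^\top\uB\le0\}.
\]

\begin{lemma}[An invariant wedge]\label{lem:wedge}
If $\uB\in W_R$ and $c\ge6\max\{c',0\}$, then $\uB+c\zB+c'\zB'\in W_R$.
\end{lemma}
\begin{proof}
We have $\zB^\top(c\zB+c'\zB')=(c-2c')/16\ge0$ and $(\zB+\zB')^\top(c\zB+c'\zB')=(6c'-c)/16\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

Replacing $(\phi,a_j)$ with $(-\phi,-a_j)$ leaves $L$ unchanged. So (i) implies (ii) by Lemma~\ref{lem:tame} and Theorem~\ref{thm:main}. Suppose now that (i) fails, and fix a width.

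\medskip\noindent
\textbf{Case 1. $\phi'(u_0)=0$ for some $u_0$.}
Take one sample $x=1$ in dimension one, and initialize all neurons at $u_0$. GD does not move. Since $\phi$ is non-constant, moving one neuron can change the output. For one of the two labels this change lowers the risk, so $L(\wB_0)>\inf L$.

\medskip\noindent
\textbf{Case 2. $\phi'$ has no zero and $\phi(\R)\ne\R$.}
We may assume $\phi'>0$. Replacing $\phi(u)$ with $-\phi(-u)$ and $(\xB_i,y_i)$ with $(-\xB_i,-y_i)$ preserves both $L$ and separability. So we may also assume $\inf\phi>-\infty$. Near $-\infty$, the derivative is then positive, integrable, and monotone. Hence it is non-decreasing on $(-\infty,-R]$ for some $R\ge0$.

Take all $a_j=1$, and put $g_0:=g(-\inf\phi)>0$. The dataset consists of $N:=\lceil6/g_0\rceil$ copies of $(-\zB,-1)$ and one copy of $(\zB',1)$. Initialize every neuron in $W_R$.

Each negative sample always has $q_i\le-\inf\phi$, and so $g(q_i)\ge g_0$. Consider a neuron in $W_R$, and write $u:=\zB^\top\wB^{(j)}$. Its pre-activations are $-u\le-R$ on the negative samples and $\zB'^\top\wB^{(j)}\le-u$ on the positive sample. Its update is therefore $\frac\eta n(c\zB+c'\zB')$ with
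\[
c\ge Ng_0\phi'(-u)\ge6\phi'(-u),\qquad c'\le\phi'(-u).
\]
By Lemma~\ref{lem:wedge}, every neuron stays in $W_R$. So the positive sample has $q_i\le\phi(-R)$ at all times.

In contrast, along $\wB^{(j)}=\lambda\wB_*$ with $\lambda\to\infty$, the losses of all samples tend to their respective infima. With the convention $\ell(\infty)=0$, we conclude that
\[
L_t-\inf L\ge\frac{\ell(\phi(-R))-\ell(\sup\phi)}n>0
\]
for all $t$ and all stepsizes. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $\mathrm s(u):=1/(1+e^{-u})$, and let $\Phi$ be the standard normal distribution function. Softplus, GELU, and SiLU are $\log(1+e^u)$, $u\Phi(u)$, and $u\,\mathrm s(u)$. ELU equals $u$ for $u\ge0$ and $e^u-1$ for $u<0$. Each of them satisfies
\[
-1\le\phi(u)\le1+\max\{u,0\},\qquad\phi'(u)\ge\tfrac12\ \ (u\ge0),\qquad\phi'(u)\le e^u\ \ (u\le0).
\]
For the last inequality, let $u\le0$. Softplus and SiLU have $\phi'(u)\le\mathrm s(u)\le e^u$, and GELU has $\phi'(u)\le\Phi(u)\le\frac12e^{-u^2/2}\le e^u$.

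Take $48$ copies of $(\zB,1)$ and one copy of $(\zB',1)$. Along $\wB^{(j)}=\lambda a_j\wB_*$ with $\lambda\to\infty$, the outputs of neurons with $a_j=1$ tend to infinity, and those of the other neurons stay bounded. Hence $\inf L=0$.

From zero initialization, all neurons with $a_j=1$ remain equal to a common vector $\uB_t$, with $\uB_0=0\in W_0$. Suppose $\uB_t\in W_0$, and write $u:=\zB^\top\uB_t\ge0$. Since $-\phi\le1$, the output on $\zB$ is at most $1+u$, whatever the other neurons are. The weight $g(q_i)$ of each copy of $\zB$ is therefore at least $1/(1+e^{1+u})\ge e^{-u}/4$. Also $\zB'^\top\uB_t\le-u$. So $\uB_{t+1}=\uB_t+\frac\eta{49}(c\zB+c'\zB')$ with
\[
c\ge48\cdot\frac{e^{-u}}4\cdot\frac12=6e^{-u},\qquad c'\le e^{-u}.
\]
By Lemma~\ref{lem:wedge}, $\uB_t\in W_0$ for all $t$. The output on $\zB'$ is then at most $1$ at every step, which gives $L_t\ge\ell(1)/49$. \qed

\end{document}
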